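# A Short Proof of the Quadratic Lower Bound for the All Profitable Switches Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Björklund, Sandberg, and Vorobyov exhibited, in every dimension $n\ge 1$, a completely unimodal pseudo-boolean function on which the All Profitable Switches Algorithm makes $\binom n2+1$ iterations from the worst starting vertex. We give a short, complete proof of this theorem. The value of a vertex is defined by an extremal alternating subsequence, and one exchange argument identifies the vertex from that subsequence. Complete unimodality and the course of every run follow directly, with no recursive construction of cubes and no appeal to earlier results.

## 1 Introduction

A real function on the boolean hypercube is *completely unimodal* if it is injective and each face has just one local maximum (Hammer, Simeone, Liebling & De Werra 1988, Williamson Hoke 1988). Such functions, also studied as acyclic unique sink orientations, model strategy improvement in games and Markov decision processes. A natural way to maximize them is to flip, at each iteration, all coordinates whose individual flips would increase the value. This is the *All Profitable Switches Algorithm* (APSA), also known as Bottom Antipodal or policy iteration.

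Our subject is Theorem 6.1 of (Björklund, Sandberg & Vorobyov 2002), which gives instances where the APSA needs $\binom n2+1$ iterations in the worst case. The main difficulty in a bound of this kind is to show that the function carrying the long run is unimodal on every face. The original argument orders the vertices by their blocks of equal letters. It must then determine the improving directions at each vertex and invoke a characterization theorem. The later, exponential bound of (Schurr & Szabó 2005) builds its cubes recursively, using lemmas that preserve unique sinks and acyclicity.

We choose a definition that makes this verification almost automatic. Each vertex is penalized for the highest-ranked pattern it contains, from a fixed list. Changing coordinates outside that pattern cannot reduce the penalty. Once we know that distinct vertices receive distinct penalties, complete unimodality follows by counting the edges in each direction. The APSA then simply slides the pattern back and forth, losing one position whenever it meets an end.

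Section 2 gives the definitions, and Section 3 compares our argument with earlier ones. The proof is in Section 4.

## 2 Completely Unimodal Preliminaries

Let $[n]=\{1,\dots,n\}$. We read the vertices of $\{0,1\}^n$ as words and write $\bar a=1-a$ for a letter $a$. A word is *alternating* if consecutive letters differ. A *face* is obtained by fixing some coordinates and leaving the others *free*.

**Definition 2.1** *Given $f:\{0,1\}^n\to\mathbb R$, a coordinate $k$ is* profitable *at $x$ if flipping $x_k$ increases $f$. A vertex of a face is a* local maximum *of that face if no free coordinate is profitable at it.*

**Definition 2.2** *A* completely unimodal pseudo-boolean function *(CUPBF) is an injective $f:\{0,1\}^n\to\mathbb R$ for which each face has exactly one local maximum.*

## 3 The Algorithm and Earlier Bounds

An *iteration* of the APSA flips all coordinates that are profitable at the current vertex. The algorithm stops when there are none.

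### 3.1 The Quadratic Bound

Björklund et al. (2002) divide the cube into classes $G_0,\dots,G_n$, with four cases according to the index modulo 4. They order each class using a signed sum of block boundaries. Their proof is a sketch: the partition, the description of the profitable coordinates, and the trajectory are asserted without verification. Complete unimodality is deduced from a characterization in (Williamson Hoke 1988).

The example below is theirs in a new form. Its vertices with $i$ profitable coordinates make up their class $G_i$, and the signed sum and the phase lengths $n-i$ also come from their paper. Our contribution is the definition by extremal subsequences and the proof it permits. Block counts, the four cases, and the characterization theorem are no longer needed.

Two general ideas in the proof are also older. That a value is certified by a subset of constraints is the basis principle of LP-type problems (Sharir & Welzl 1992). Encoding a binary word by a set of positions is familiar from unlabeled sample compression (Kuzmin & Warmuth 2007), which Chalopin, Chepoi, Moran & Warmuth (2018) relate to unique sink orientations.

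### 3.2 Exponential Bounds

Schurr & Szabó (2005) proved a lower bound of $\Omega(2^{n/2})$. This is much stronger for large $n$, and we do not reprove it. Their construction repeatedly enlarges a cube so as to double a run. It rests on the product and hypersink reorientation lemmas of (Schurr & Szabó 2002); see the accounts in (Gerencsér, Hollanders, Delvenne & Jungers 2014) and (Gärtner & Thomas 2016).

A self-contained proof along that route has to establish both lemmas, including acyclicity, and follow the run through the recursion. Ours works in a fixed dimension and defines the function values outright, so acyclicity needs no proof. It also gives the exact count for every $n$. This includes $n\le4$, where the exhaustive search reported by Björklund et al. (2002) shows that no CUPBF forces more iterations.

Exponential bounds are known for parity games (Friedmann 2009) and for Markov decision processes (Fearnley 2010), recently even deterministic ones (Zhong & Ye 2026). These results require more elaborate constructions that simulate binary counters.

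## 4 APSA-Quadratic Instances from Alternating Subsequences

**Theorem 4.1 (Björklund et al. (2002))** *For every $n\ge1$ there is an $n$-dimensional CUPBF on which the APSA makes exactly $\binom n2+1$ iterations from the worst starting vertex.*

**Proof.** Let $w_0$ be the empty word and $w_1=1$. Extend $w_i$ to an alternating word $w_{i+1}$ by adding a letter on the left if $i$ is even, and on the right if $i$ is odd:
$$w_1=1,\quad w_2=10,\quad w_3=010,\quad w_4=0101,\quad w_5=10101,\quad\dots$$
Give the sets $S\subseteq[n]$ distinct *ranks*, increasing first with $|S|$ and then with $(-1)^{|S|}\sum_{s\in S}s$. Break remaining ties arbitrarily.

Call $S$ a *match* of a vertex $x$ if the letters of $x$ in the positions $S$, read from left to right, spell $w_{|S|}$. The empty set is always a match. Let $M(x)$ be the match of $x$ of highest rank, and put
$$f(x)=-\operatorname{rank}M(x).$$

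**1) The set $M(x)$ determines $x$.** For $S=\{s_1<\dots<s_i\}$, write $w_{i+1}=a_0\dots a_i$. Cut the row of positions $1,\dots,n$ just *after* each element of $S$ if $i$ is even, and just *before* each element if $i$ is odd. This gives pieces $P_0,\dots,P_i$ from left to right, where an end piece may be empty. Let $v(S)$ be the vertex that has the letter $\bar a_j$ throughout $P_j$, for each $j$.

We claim that $M(x)=S$ implies $x=v(S)$. Otherwise $x_k=a_j$ for some $j$ and some $k\in P_j$.

- If $i$ is even, each $s_t$ lies in $P_{t-1}$ and carries the letter $a_t\ne a_{t-1}$, so $k\notin S$. If $j=0$, adding $k$ to $S$ gives a larger match. If $j>0$, replacing $s_j$ by $k$ gives a match with a larger sum.
- If $i$ is odd, each $s_t$ lies in $P_t$ and carries the letter $a_{t-1}\ne a_t$, so $k\notin S$. If $j=i$, adding $k$ to $S$ gives a larger match. If $j<i$, replacing $s_{j+1}$ by $k$ gives a match with a smaller sum.

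In each case the new match outranks $S$, a contradiction. Hence $M$ and $f$ are injective. There are $2^n$ vertices and $2^n$ sets, so $M$ is a bijection, with inverse $v$.

**2) The function $f$ is a CUPBF, and the profitable coordinates at $x$ are those in $M(x)$.** Fix $k$. If $k\notin M(x)$, then $M(x)$ remains a match when $x_k$ is flipped. So the flip cannot increase $f$, and $x$ is the better end of its edge in direction $k$. Since $M$ is a bijection, exactly $2^{n-1}$ vertices satisfy $k\notin M(x)$. They therefore account for the better ends of all $2^{n-1}$ edges in that direction. Thus $k$ is profitable at $x$ if and only if $k\in M(x)$.

Now let $x$ be a local maximum of a face. No coordinate in $M(x)$ is free, so $M(x)$ is a match of every vertex $y$ of the face, and $f(y)\le f(x)$. Hence the only local maximum of the face is its global maximum.

**3) The APSA slides the match.** We claim that for $S\neq\emptyset$ one iteration takes $v(S)$ to $v(S')$, where
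$$
S'=\begin{cases}
S-1 & \text{if } |S| \text{ is even and } 1\notin S,\\
S\setminus\{1\} & \text{if } |S| \text{ is even and } 1\in S,\\
S+1 & \text{if } |S| \text{ is odd and } n\notin S,\\
S\setminus\{n\} & \text{if } |S| \text{ is odd and } n\in S,
\end{cases}
$$
and $S\pm1=\{s\pm1:s\in S\}$. By part 2, the iteration flips exactly the positions in $S$. Consecutive pieces carry opposite letters, so this moves each cut to the other side of its element of $S$.

If $i=|S|$ is even, the cuts now lie just before the elements of $S$. When $1\notin S$, they lie just after the elements of $S-1$, and the new vertex is $v(S-1)$. When $1\in S$, the first piece is empty. Discarding it leaves the cuts just before the elements of $S\setminus\{1\}$, a set of odd size. The remaining pieces carry the complemented letters of $a_1\dots a_i=w_i$, so the new vertex is $v(S\setminus\{1\})$.

If $i$ is odd, the cuts now lie just after the elements of $S$. When $n\notin S$, this gives $v(S+1)$. When $n\in S$, we discard the empty last piece and obtain $v(S\setminus\{n\})$, because $a_0\dots a_{i-1}=w_i$.

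**4) Counting iterations.** Divide a run into *phases*, each consisting of some shifts followed by one deletion. A set of size $i$ can be shifted at most $n-i$ times in one direction, so its phase has at most $n-i+1$ iterations. In every phase but the first, the set moves away from an end that has just been vacated, and the bound improves to $n-i$. Every run therefore has at most
$$1+\sum_{i=1}^{n}(n-i)=\binom n2+1$$
iterations.

The run from $v([n])$ attains this bound. Its first phase has one iteration. For $i=n-1,\dots,1$, the phase of size $i$ starts at $\{2,\dots,i+1\}$ and moves right if $i$ is odd, and starts at $\{n-i,\dots,n-1\}$ and moves left if $i$ is even. In both cases it consists of $n-i-1$ shifts and one deletion. □

### 4.1 A Further Bound on the Same Instances

Björklund et al. (2002) also state that the number of iterations on their instances is $\Theta(n^2)$ on average over the starting vertex. This follows from part 3 as well.

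**Corollary 4.2** *On the function $f$ above, the APSA started at a uniformly random vertex makes between $\frac14\binom n2$ and $\binom n2+1$ iterations in expectation.*

**Proof.** Only the lower bound remains. The diameter $\max S-\min S$ is preserved by shifts and is decreased by every deletion that leaves a nonempty set. So during the $j$-th phase of a run the diameter $d$ is at most $n-j$. Just before that phase's deletion, the set touches one end and is at distance $n-1-d$ from the other. The next phase, if there is one, thus has $n-d\ge j$ iterations.

The run from $v(S)$ has $|S|$ phases, and hence at least $\binom{|S|}2$ iterations. A uniformly random vertex corresponds to a uniformly random set $S$, which contains each pair of positions with probability $1/4$. □

## A Table of a Sample Run

The table shows the run from $v([5])$, with $\binom52+1=11$ iterations. Dots mark the cuts.

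| Iterations made | Vertex $x$ | $M(x)$ |
|---|---|---|
| 0 | ·1·0·1·0·1 | {1,2,3,4,5} |
| 1 | 0·1·0·1·0 | {1,2,3,4} |
| 2 | 1·0·1·00 | {2,3,4} |
| 3 | 11·0·1·0 | {3,4,5} |
| 4 | 111·0·1 | {3,4} |
| 5 | 11·0·11 | {2,3} |
| 6 | 1·0·111 | {1,2} |
| 7 | 0·1111 | {2} |
| 8 | 00·111 | {3} |
| 9 | 000·11 | {4} |
| 10 | 0000·1 | {5} |
| 11 | 00000 | ∅ |
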